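\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\title{Sharp Sobolev Thresholds for the Stochastic Maximum Principle\\ in a Liquidation Model with Control-dependent Terminal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. We determine how much regularity of the terminal payoff the stochastic maximum principle (SMP) needs in a liquidation problem that ends when the inventory reaches zero. In our model the market factor is an $n$-dimensional Brownian motion, the running cost is the squared deviation from a constant target rate that would finish before the horizon, and the terminal payoff $g$ is $C^1$, Lipschitz and superharmonic. For $1<s<\infty$, the condition $\Delta g\in L^s$ guarantees an integrable adjoint process for the standard Hamiltonian condition if and only if $s\ge 9/8$. It guarantees the moment assumption on the optimal control in the SMP of Cesari and Zheng if and only if $s\ge(19+6\sqrt2)/8$. The two limits assumed in that SMP are finite, for test rates other than the optimal one, if $s\ge4$. For $n\ge2$ an example shows that $4$ cannot be lowered.

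\section{Introduction}
On a fixed horizon, and with no control in the diffusion coefficient, the stochastic maximum principle (SMP) asks little of the terminal payoff. Its gradient is the terminal value of a linear backward stochastic differential equation (BSDE), so a bounded continuous gradient already gives a square integrable adjoint process, see Bensoussan~\cite{Ben} and Yong and Zhou~\cite{YZ}. When the control also determines the terminal time, a change of control moves the time at which the payoff is evaluated. Second derivatives of the payoff then affect the first order conditions.

Several kinds of variable horizon have been studied. Ankirchner et al.~\cite{AJK} treat liquidation by a fixed deadline through BSDEs with singular terminal value. Kruse and Popier~\cite{KP}, building on Popier~\cite{Pop}, allow the deadline to be the exit time of an uncontrolled diffusion. Yang~\cite{Yang} and Shi and Yang~\cite{SY} prove SMPs for a terminal time that depends on the control through the law of the state. Cordoni and Di Persio~\cite{CD} consider successive hitting times.

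The closest work is that of Cesari and Zheng~\cite{CZ}, see also Cesari~\cite{Ces}. They stop the problem when the inventory is exhausted and prove an SMP whose Hamiltonian condition has an extra term. Their terminal payoff need only be continuously differentiable in the market factor. However, \cite[Theorem 2.2]{CZ} makes two further assumptions on the unknown optimal selling rate $c$. One is $\E[\sup_tc_t^2]<\infty$. The other is the existence of two finite limits $\bar g$ and $\bar f$, which is listed as an open question in \cite[Section 5]{CZ}. We ask how far the theorem can be improved by deducing these assumptions from the data. We also ask whether the extra term can always be removed by changing the terminal value of the BSDE.

Our main result (Theorem \ref{main}) answers these questions for a Brownian factor, a quadratic tracking cost and a Lipschitz superharmonic $C^1$ payoff $g$. None of the improvements is possible under the conditions on the data in \cite{CZ}, although the optimal control exists, is unique and is bounded away from zero until the position is closed. Each becomes possible once $\Delta g\in L^s$ with $s$ large enough, and the thresholds are different:
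\begin{center}
\begin{tabular}{ll}
\hline
Property & Smallest sufficient $s$\\
\hline
standard Hamiltonian condition with an integrable adjoint & $9/8$\\
$\E[\sup_tc_t^2]<\infty$ & $(19+6\sqrt2)/8=3.435\ldots$\\
finite $\bar g$, $\bar f$ at test rates other than the optimal one & $4$\quad(sharpness for $n\ge2$)\\
\hline
\end{tabular}
\end{center}
The thresholds are attained, and the first two are the same in every dimension. We also find the threshold for every moment of $\sup_tc_t$ of order greater than one.

The proof starts from the fact that the optimal feedback solves a fast diffusion equation in which inventory plays the role of time. The selling rate is a local martingale under the original measure. Its square is a local martingale under a second measure, for which the factor dynamics preserve Lebesgue measure. Comparing the two measures gives sufficiency. For the first two lower bounds we show that this comparison loses nothing: a stopped random walk can be built into $\Delta g$ so that the optimal rate reproduces it. The third lower bound uses a sequence of small discs in a plane.

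Some of the tools come from other problems. Barbu et al.~\cite{BBD} reduce the dynamic programming equation of volatility control to a nonlinear diffusion equation. First order conditions of martingale type for optimal volatilities appear in Backhoff-Veraguas and Beiglb\"ock~\cite{BB} and Backhoff-Veraguas and Zhang~\cite{BZ}. Our use of H\"older's inequality follows the proofs of the Novikov and Kazamaki criteria \cite{Kaz}. The first example is in the spirit of the singular parabolic measures of Fabes and Kenig~\cite{FK} and the staircase laminates of Faraco~\cite{Far}. The barriers in the second are of Keller--Osserman and Barenblatt type, see \cite{Pop,Vaz}.

Section \ref{setup} gives the model and the main theorem. Section \ref{examples} constructs the two examples. Section \ref{proofs} proves the matching estimates and completes the proof. Section \ref{conclusions} lists what remains open.

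\section{Model setup}\label{setup}
Let $W$ be a standard Brownian motion in $\R^n$ with augmented natural filtration $(\mathcal F_t)_{t\ge0}$. Fix $x_0\in\R^n$ and $0<q_0<T$, and put $X_t=x_0+W_t$. As in \cite{CZ}, a control $(\pi_t)_{t\le T}$ is admissible if it is progressively measurable, non-negative, right-continuous and square integrable. Its inventory and terminal time are
\[
Q^\pi_t=q_0-\int_0^t\pi_{t'}\,dt',\qquad \tau^\pi=T\wedge\inf\{t:Q_t^\pi=0\},
\]
and controls are set to zero from $\tau^\pi$ on. The problem is to maximize
\begin{equation}\label{problem}
J(\pi)=\E\Big[g(X_{\tau^\pi})+\int_0^{\tau^\pi}f(\pi_t)\,dt\Big],\qquad f(\pi)=-\tfrac12(\pi-1)^2 .
\end{equation}

\begin{assumption}\label{ass}
$g\in C^1(\R^n)$, $|\nabla g|\le K$ for some constant $K$, and $\Delta g\le0$ in the sense of distributions.
\end{assumption}

For $n=1$ the last condition says that $g$ is concave. The agent then pays for departing from the target rate $1$, and gains from finishing early because she is averse to the risk in $X$. These data satisfy \cite[Assumption 2.1]{CZ}.

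We write $w=1-\Delta g$ and denote the norm of $L^s(\R^n)$ by $\|\cdot\|_s$. We call $g$ \emph{regular} if it is smooth and all its derivatives of positive order are bounded. The mollifications $g^\delta$ of $g$, with a non-negative kernel supported in a ball of radius $\delta$, are regular and satisfy Assumption \ref{ass} with the same $K$. The following description of the optimal control is proved in Section \ref{proofs}.

\begin{proposition}\label{basic}
Under Assumption \ref{ass} there is a smooth solution $u:(0,T)\times\R^n\to[1,\infty)$ of
\begin{equation}\label{fde}
\partial_q(u^2)=\Delta u
\end{equation}
with the following properties.
\begin{itemize}
\item[(a)] $u\le2+2K\sqrt{n/q}$. On $\{q\ge\eps\}$ each derivative of $u$ has a bound that depends on $g$ only through $K$.
\item[(b)] Problem \eqref{problem} has a unique optimal control $c$. With $Q=Q^c$ and $\tau=\tau^c$, it satisfies $c_t=u(Q_t,X_t)$ for $t<\tau$. Let $\tau_q$ be the first time at which $Q=q$, so that $\tau_0=\tau$ and $0\le\tau-\tau_q\le q$. Then
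\[
M_q:=c_{\tau_q}=u(q,X_{\tau_q}),\qquad 0<q\le q_0,
\]
is a continuous $(\mathcal F_{\tau_q})$-martingale as $q$ decreases. We denote its almost sure limit by $M_0$.
\item[(c)] If $g$ is regular, then $u$ and its derivatives are bounded and extend continuously to $q=0$, with $u(0,\cdot)^2=w$. If $\Delta g\in L^s$, $1\le s\le\infty$, then $\|u(q,\cdot)^2-1\|_s\le\|\Delta g\|_s$. If $w$ is bounded, there is $C$ such that for every constant $y$
\begin{equation}\label{trace}
|u(q,x)^2-y|\le Cq^{-n/2}\int e^{-|x-z|^2/(Cq)}|w(z)-y|\,dz .
\end{equation}
\item[(d)] Let $g_j$ satisfy Assumption \ref{ass} with a common $K$ and converge locally uniformly to $g$. Then $u_j\to u$ locally uniformly. Almost surely, $\tau^j_q\to\tau_q$ for $q\ge0$ and $M^j_q\to M_q$ for $q>0$.
\end{itemize}
\end{proposition}

The Hamiltonian is $\mathcal H(\pi,y)=-\pi y+f(\pi)$. Since $f$ does not depend on the inventory, the adjoint BSDE of \cite{CZ} has zero driver. We allow it an arbitrary terminal value and say that $c$ \emph{has an integrable adjoint} if there is an integrable $\mathcal F_\tau$-measurable $\xi$ such that $Y_t=\E[\xi\mid\mathcal F_t]$ satisfies
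\begin{equation}\label{ham}
\mathcal H(c_t,Y_t)=\max_{\pi\ge0}\mathcal H(\pi,Y_t)\qquad dt\otimes d\Pro\text{-a.e. on }\{t<\tau\}.
\end{equation}
As $c\ge1$ and both processes are continuous before $\tau$, \eqref{ham} means that $Y=1-c$ on $[0,\tau)$. Hence $c$ has an integrable adjoint if and only if $(M_q)$ is uniformly integrable.

We next recall the limits of \cite{CZ}. It suffices to do so at time zero. Indeed, at a later time $t<\tau$ we have $Q_t<T-t$, and the problem restarts in the same form. For a test rate $\bar c\ge0$ and small $\theta>0$ put
\[
\gamma_\theta=\int_0^{\theta\wedge\tau}(\bar c-c_t)\,dt .
\]
The perturbed control equals $\bar c$ on $[0,\theta\wedge\tau)$, $c$ on $[\theta,\tau)$ and $-\gamma_\theta/\theta$ from $\tau$ on, until its inventory is exhausted at time $\tau^\theta$. If $\theta<T-q_0$ and $\bar c\theta<q_0$, then
\begin{equation}\label{tautheta}
\tau^\theta=\tau_{\gamma_\theta}\ \text{ on }\{\gamma_\theta\ge0\},\qquad
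\tau^\theta=\tau+\theta\ \text{ on }\{\gamma_\theta<0\}.
\end{equation}
Between $\tau$ and $\tau^\theta$ let $\hat c$ be whichever of the two controls is still active. With an oriented integral, the limits are
\begin{equation}\label{limits}
\bar g(\bar c)=\lim_{\theta\downarrow0}\frac1\theta\E\big[g(X_\tau)-g(X_{\tau^\theta})\big],\qquad
\bar f(\bar c)=\lim_{\theta\downarrow0}\frac1\theta\E\int_{\tau^\theta}^{\tau}f(\hat c_t)\,dt .
\end{equation}

Let $\mathcal S_s$ be the set of $g$ satisfying Assumption \ref{ass} and $\Delta g\in L^s(\R^n)$. For $1<s<\infty$ such functions lie in $W^{2,s}_{\rm loc}$. Define
\[
s(r)=\frac{\big(3\sqrt r+\sqrt{r-1}\big)^2}{8},\quad r\ge1,\qquad\text{so that}\quad s(1)=\frac98,\quad s(2)=\frac{19+6\sqrt2}{8}.
\]

\begin{theorem}\label{main}
Consider problem \eqref{problem} with given $n\ge1$, $x_0\in\R^n$ and $0<q_0<T$. Let $1<s<\infty$.
\begin{itemize}
\item[(i)] The optimal control has an integrable adjoint for every $g\in\mathcal S_s$ if and only if $s\ge9/8$.
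\item[(ii)] Let $r>1$. Then $\E[\sup_tc_t^r]<\infty$ for every $g\in\mathcal S_s$ if and only if $s\ge s(r)$.
\item[(iii)] If $s\ge4$, the limits \eqref{limits} exist and are finite for every $g\in\mathcal S_s$ and every $\bar c\ne c_0$. If $s<4$ and $n\ge2$, there is $g\in\mathcal S_s$ with $\E[\sup_tc_t^2]<\infty$ and $\bar g(\bar c)=+\infty$ for all $\bar c\in[0,1)$.
\end{itemize}
The counterexamples in (i) and (ii) can be chosen with $\Delta g$ compactly supported and $\nabla g$ H\"older continuous of every order less than one.
\end{theorem}

\begin{remark}
If $\nabla g$ is Lipschitz, then $c$ is bounded by Proposition \ref{basic}(c). On the H\"older scale the threshold for (i) and (ii) is therefore $C^{1,1}$.
\end{remark}

\begin{remark}
In the counterexample to (i) we have $\E M_0<c_0$. The optimal rate, frozen at its left limit at $\tau$, is a strict local martingale. An abnormal multiplier does not restore \eqref{ham}: if $f$ is given weight zero in $\mathcal H$, then $c>0$ forces $Y=0$ before $\tau$, and so $\xi=0$. None of the examples contradicts \cite[Theorem 2.2]{CZ}. They show that its two assumptions on the optimal control are real restrictions.
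\end{remark}

\begin{remark}
It is noted in \cite[Remark 2.3]{CZ} that $(\tau^\theta-\tau)/\theta$ can diverge when the selling rate vanishes at $\tau$. This is not the cause of the failure in (iii), since \eqref{tautheta} gives $|\tau^\theta-\tau|\le\max(1,\bar c)\,\theta$.
\end{remark}

Throughout the proofs we use the parameter $\nu=(\sqrt r-\sqrt{r-1})^2\in(0,1]$, for which
\begin{equation}\label{nu}
r=\frac{(1+\nu)^2}{4\nu},\qquad s(r)=\frac{(2+\nu)^2}{8\nu}.
\end{equation}

\section{Examples}\label{examples}
We use Proposition \ref{basic} and, once, Lemma \ref{change}. Their proofs do not depend on this section.

\subsection{A payoff that encodes a random walk}
Fix $h>0$. For $\mu\in\R$ let $\bP_\mu$ be the law of the walk with $S_0=1$ and independent steps $\pm1$, where $+1$ has probability $1/(1+e^{\mu h})$. Under $\bP_\mu$ the process $e^{\mu hS_j}$ is a martingale, the mean step is $-\tanh(\mu h/2)$, and a path of $j$ steps has probability
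\begin{equation}\label{weight}
e^{-\mu h(S_j-1)/2}\big(2\cosh(\mu h/2)\big)^{-j}.
\end{equation}
Given a stopping time $\sigma$ no later than the first visit to $0$, put $G_j=e^{hS_{j\wedge\sigma}}\ge1$. In the example, $G_j$ models the selling rate, $\bP_1$ models $\Pro$, and $\bP_2$ models Lebesgue measure.

\begin{lemma}\label{walk}
Let $r\ge1$ and $1<s<s(r)$. One can choose $h$ and $\sigma$ so that $\sup_j\bE_2[G_j^{2s}]<\infty$, while under $\bP_1$ the sequence $(G_j)$ is not uniformly integrable if $r=1$ and is unbounded in $L^r$ if $r>1$.
\end{lemma}

\begin{proof}
Take $\nu_1=1$ if $r=1$ and $\nu_1\in(\nu,1)$ if $r>1$, and take $\nu_2\in(\nu_1,2)$. By \eqref{nu} we can choose them so close to $\nu$ that $8s\nu_2<(2+\nu_2)^2$. If $r>1$ we also have $4r\nu_1>(1+\nu_1)^2$. Put $v_i=\tanh(\nu_ih/2)$ and
\begin{align*}
\Lambda_1&=\Big(r-\frac{1+\nu_1}2\Big)hv_1+\log\frac{\cosh(\nu_1h/2)}{\cosh(h/2)}
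=\frac{h^2}8\big(4r\nu_1-(1+\nu_1)^2\big)+O(h^4),\\
\Lambda_2&=\Big(2s-\frac{2+\nu_2}2\Big)hv_2+\log\frac{\cosh(\nu_2h/2)}{\cosh h}
=\frac{h^2}8\big(8s\nu_2-(2+\nu_2)^2\big)+O(h^4).
\end{align*}
Fix $h$ so small that $\Lambda_2<0$ and, if $r>1$, $\Lambda_1>0$. Let
\[
\sigma=\inf\{j:S_j=0\text{ or }S_j>v_2j+b\}.
\]
Under $\bP_{-\nu_1}$ the walk avoids $0$ with positive probability, and $S_j/j\to v_1<v_2$. We can thus fix $b\ge1$ such that $\bP_{-\nu_1}(\sigma=\infty)>0$.

For $i\le\sigma$ we have $S_i\le v_2i+b+1$. Changing measure to $\bP_{-\nu_2}$ by \eqref{weight} and using $2s>(2+\nu_2)/2$, we get
\[
\bE_2[G_j^{2s}]\le\sum_{i\ge0}\bE_2\big[e^{2shS_i};\,S_i\le v_2i+b+1\big]\le C\sum_{i\ge0}e^{\Lambda_2i}<\infty .
\]
Again by \eqref{weight},
\[
\bE_1[G_j^r;\,\sigma>j]=e^{(1+\nu_1)h/2}\,\bE_{-\nu_1}\Big[e^{(r-(1+\nu_1)/2)hS_j}\Big(\frac{\cosh(\nu_1h/2)}{\cosh(h/2)}\Big)^j;\,\sigma>j\Big].
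\]
If $r>1$, the integrand is $e^{(\Lambda_1+o(1))j}$ almost surely on $\{\sigma=\infty\}$, so the expectation diverges by Fatou's lemma. If $r=1$, the right side equals $e^h\bP_{-1}(\sigma>j)$ and stays away from zero, although $\bP_1(\sigma>j)\to0$.
\end{proof}

Let $B=(0,1)^n$. A \emph{slab} is a set $\{x\in B:a<x_1<a'\}$. A \emph{step datum} is a function $w\ge1$ that equals $1$ off $B$ and is constant on each of finitely many slabs which partition $B$ up to hyperplanes. Let $g[w]$ be the Newtonian potential of $w-1$, so that $1-\Delta g[w]=w$, normalized to vanish at $0$. It satisfies Assumption \ref{ass}. For each $\alpha<1$ the $C^\alpha(\R^n)$ norm of its gradient is at most $C_\alpha\|w\|_\infty$.

\begin{lemma}\label{step}
Let $g=g[w]$ for a step datum $w$. Then the law of $X_\tau$ charges no hyperplane $\{x_i=a\}$, and $(M_q)$ is bounded by $\|w\|_\infty^{1/2}$ with $M_0=\sqrt{w(X_\tau)}$ a.s.
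\end{lemma}

\begin{proof}
Proposition \ref{basic}(c) gives $1\le u\le\Lambda:=\|w\|_\infty^{1/2}$, so $\tau-\tau_q\in[q/\Lambda,q]$. Let $E=\{X^i_\tau=a\}$. If $X^i_{\tau_q}\ge a$, then $E$ is excluded whenever $W^i_{\tau_q+t}>W^i_{\tau_q}$ for all $t\in[q/\Lambda,q]$. By scaling, this has conditional probability $\eta>0$ independent of $q$. The case $X^i_{\tau_q}<a$ is symmetric. Thus $\Pro(E\mid\mathcal F_{\tau_q})\le1-\eta$ for all $q>0$. Since $X_\tau=\lim_{q\downarrow0}X_{\tau_q}$, L\'evy's zero-one law gives $\Pro(E)=0$. So $w$ is a.s.\ constant near $X_\tau$, and \eqref{trace} identifies $M_0$.
\end{proof}

\begin{proposition}\label{realize}
Suppose that $s>1$ and $\sup_j\bE_2[G_j^{2s}]<\infty$. There are $g\in\mathcal S_s$, $\kappa>0$ and levels $\ell_j\in(0,q_0)$ such that
\begin{equation}\label{dominate}
\Pro\big(|\log M_{\ell_j}-hi|<h/2\big)\ge\kappa\,\bP_1(S_{j\wedge\sigma}=i)\qquad\text{for all }i,j\ge0 .
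\end{equation}
Moreover $\Delta g$ is supported in $\bar B$, and $\nabla g\in C^\alpha(\R^n)$ for all $\alpha<1$.
\end{proposition}

\begin{proof}
We construct step data $w_j$ by induction. Put $g_j=g[w_j]$, and let $\tau^j$ and $M^j$ refer to this payoff. At stage $j$ each slab is labelled by a possible value $\mathsf p$ of $(S_{0\wedge\sigma},\dots,S_{j\wedge\sigma})$. Let $B_{\mathsf p}$ be the union of the slabs labelled $\mathsf p$, and let $i(\mathsf p)$ be the last entry of $\mathsf p$. We require
\begin{equation}\label{induction}
w_j=e^{2hi(\mathsf p)}\text{ on }B_{\mathsf p},\qquad |B_{\mathsf p}|=\bP_2(\mathsf p),\qquad \Pro(X_{\tau^j}\in B_{\mathsf p})>\kappa\,\bP_1(\mathsf p).
\end{equation}

\textbf{Step 1: the first stage.} Let $w_0=e^{2h}$ on $B$. If $\Pro(X_{\tau^0}\in B)=0$, Lemma \ref{step} shows that the corresponding solution satisfies $u(q_0,x_0)=\E M^0_0=1$. The strong maximum principle then gives $u=1$ on $\{q\le q_0\}$, contrary to \eqref{trace}. So we may take $\kappa=\frac12\Pro(X_{\tau^0}\in B)>0$.

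\textbf{Step 2: refinement.} Suppose that stage $j$ is complete. If the walk has stopped along $\mathsf p$ by time $j$, leave $B_{\mathsf p}$ unchanged and repeat the last entry of its label. Otherwise cut each of its slabs into $m$ equal slabs, and cut each of those in two, in proportions $1/(1+e^{2h})$ and $e^{2h}/(1+e^{2h})$. Label the first parts by the upward extension $\mathsf p+$ and multiply $w_j$ there by $e^{2h}$. Label the second parts by $\mathsf p-$ and multiply $w_j$ there by $e^{-2h}$. This gives a step datum $w^{(m)}$ satisfying the first two requirements in \eqref{induction}.

The mean over each of the $m$ equal slabs is unchanged, so $w^{(m)}\to w_j$ weakly-$*$ in $L^\infty$. The gradient of the Newtonian kernel is locally integrable, whence $\nabla g[w^{(m)}]\to\nabla g_j$ pointwise. The convergence is uniform: the gradients are equicontinuous, they decay uniformly at infinity if $n\ge2$, and they are constant on each side of $B$ if $n=1$. By interpolation with the uniform H\"older bounds,
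\begin{equation}\label{holder}
\nabla g[w^{(m)}]\to\nabla g_j\quad\text{in }C^\alpha(\R^n)\text{ for every }\alpha<1 .
\end{equation}

\textbf{Step 3: the martingale property determines the new probabilities.} Let $\varphi$ be bounded and Lipschitz. The martingales $M^{(m)}$ are uniformly bounded, so
\[
\Big|\E\big[M^{(m)}_0\varphi(X_{\tau^{(m)}})\big]-\E\big[M^{(m)}_q\varphi(X_{\tau_q^{(m)}})\big]\Big|\le C\sqrt q
\]
uniformly in $m$, and likewise for $g_j$. Use Proposition \ref{basic}(d), letting first $m\to\infty$ and then $q\downarrow0$. We find that the measures $\E[M_0^{(m)};X_{\tau^{(m)}}\in\cdot\,]$ converge weakly to $\E[M^j_0;X_{\tau^j}\in\cdot\,]$. Also $X_{\tau^{(m)}}\to X_{\tau^j}$ a.s. By Lemma \ref{step}, $X_{\tau^j}$ a.s.\ avoids the boundary of $B_{\mathsf p}$. Consequently
\[
\Pro(X_{\tau^{(m)}}\in B_{\mathsf p})\to a:=\Pro(X_{\tau^j}\in B_{\mathsf p})
\]
for every $\mathsf p$. If $B_{\mathsf p}$ has been split, put $a_m^\pm=\Pro(X_{\tau^{(m)}}\in B_{\mathsf p\pm})$. The two convergences and the formula for $M_0$ in Lemma \ref{step} give
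\[
a_m^++a_m^-\to a,\qquad e^ha_m^++e^{-h}a_m^-\to a .
\]
Hence $a_m^+\to a/(1+e^h)$ and $a_m^-\to ae^h/(1+e^h)$. These factors are the transition probabilities of $\bP_1$. There are finitely many labels, so the strict inequalities in \eqref{induction} hold at stage $j+1$ for all large $m$.

\textbf{Step 4: passage to the limit.} Since $M^j_q\to M^j_0$ a.s., \eqref{induction} provides a level $\ell_j$ at which $g_j$ satisfies \eqref{dominate}, with strict inequality for the finitely many $i$ whose right side is positive. By Proposition \ref{basic}(d) and Fatou's lemma, there is $\delta_j>0$ such that these inequalities persist for every $g$ that satisfies Assumption \ref{ass}, $g(0)=0$ and $\|\nabla g-\nabla g_j\|_\infty\le\delta_j$. Having fixed $\ell_j$ and $\delta_j$, take $w_{j+1}=w^{(m)}$ with $m$ large enough for Step 3 and, by \eqref{holder}, for
\[
\|\nabla g_{j+1}-\nabla g_j\|_{C^{1-1/(j+2)}}\le2^{-j-1}\min(1,\delta_0,\dots,\delta_j).
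\]
The $g_j$ converge to a function $g$ that satisfies Assumption \ref{ass} and has the stated support and H\"older properties. We have $\|\nabla g-\nabla g_j\|_\infty\le\delta_j$ for each $j$, which proves \eqref{dominate}. Finally $\int_Bw_j^s=\bE_2[G_j^{2s}]$ is bounded, so $\Delta g\in L^s$ by weak compactness.
\end{proof}

\subsection{A payoff with an infinite limit}
Let $n\ge2$ and write $x=(x',x'')\in\R^2\times\R^{n-2}$. Conditions on $x''$ are void if $n=2$. For $i\ge1$ put $\lambda_i=e^{-i^2}$ and $z_i=(\lambda_i,0)\in\R^2$, and let $D_i$ be the disc with centre $z_i$ and radius $\lambda_i/16$. Fix $\beta\in(1/2,1)$ and let $g$ be the Newtonian potential of
\begin{equation}\label{discs}
w-1=\one_{\{|x''|<1\}}\sum_{i\ge1}\lambda_i^{-\beta}\one_{D_i}(x').
\end{equation}
This density has compact support and is at most $2|x'|^{-\beta}$, so it gives mass at most $C\varrho^{n-\beta}$ to any ball of radius $\varrho$. As $\beta<1$, the integral defining $\nabla g$ converges uniformly, and $g$ satisfies Assumption \ref{ass}. Also $g\in\mathcal S_s$ whenever $\beta s<2$.

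We first show that $u$ is close to $2q/|x'|^2$ in a region near $\{x'=0\}$.

\begin{lemma}\label{barriers}
Let $0<\eps<1/100$. There are $L,C_1,\rho_*>0$ with the following property. Suppose that
\[
0<\rho:=|x'|<\rho_*,\qquad |x''|\le1/2,\qquad \rho^{2-\eps/2}\le q\le\rho^{2-4\eps}.
\]
Then $k:=\rho^2u(q,x)/q$ satisfies $k\ge2-\eps/2$. Moreover $k\le C_1$ if $x_1\le0$, and $k\le2+\eps/2$ if $|\log\rho+i^2|\ge L$ for all $i$.
\end{lemma}

\begin{proof}
We compare barriers with the solutions $u^\delta$ belonging to $g^\delta$, and then let $\delta\downarrow0$ by Proposition \ref{basic}(d). Each $u^\delta$ is at least $1$, is bounded together with its derivatives, and by \eqref{trace} tends to $1$ as $|x|\to\infty$, uniformly in $q$. The classical comparison principle therefore applies.

\textbf{Step 1: upper bounds.} For $|x'|>\varrho$ put $\zeta=\sqrt{\varrho/|x'|}$ and $\phi_\varrho(x')=2|x'|^{-2}(1-\zeta)^{-2}$. Then
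\[
\Delta\phi_\varrho=(8-7\zeta+2\zeta^2)\,|x'|^{-4}(1-\zeta)^{-4}\le2\phi_\varrho^2 .
\]
The same inequality holds for
\[
\Phi_j(x')=\phi_{2\lambda_{j+1}}(x')+\sum_{i\le j}\phi_{\lambda_i/8}(x'-z_i)
\]
on the set where all terms are defined. For $\eta>0$, the function $1+(q+\eta)\Phi_j$ is a supersolution of \eqref{fde} on this set and blows up on its boundary. For small $\delta$ we have $u^\delta(0,\cdot)=1$ there. Hence $u\le1+q\Phi_j$.

Choose the largest $j$ with $\lambda_j\ge\rho/8$, so that $2\lambda_{j+1}<\rho/4$. If $x_1\le0$, then $|x'-z_i|\ge\lambda_i$. If $|\log\rho+i^2|\ge L>\log8$ for all $i$, then $\lambda_j\ge e^L\rho$ and $\lambda_{j+1}\le e^{-L}\rho$. In both cases $|x'-z_i|\ge\lambda_i/2$ for $i\le j$, and so $\phi_{\lambda_i/8}(x'-z_i)\le32\lambda_i^{-2}$. Thus
\[
k\le\rho^{\eps/2}+2\big(1-\sqrt{2\lambda_{j+1}/\rho}\,\big)^{-2}+64\rho^2/\lambda_j^2 .
\]
Both upper bounds follow when $L$ is large and $\rho_*$ is small.

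\textbf{Step 2: lower bound.} Denote the given point by $(\bar q,\bar x)$, and now let $j$ be the first index with $\lambda_j\le\rho^{1+\eps}$. For small $\rho$ we have $\lambda_j\ge\rho^{1+2\eps}$. Put $b=2-\eps/4$, $q_*=\frac12(\lambda_j/32)^2$, $\tilde q=q+q_*$, and
\[
a=a_1+a_2,\qquad a_1=\frac{|x'-z_j|^2}{b\tilde q},\qquad a_2=\Big(\frac{\tilde q}{q_*}\Big)^2\big(\lambda_j^{\beta/2}+16|x''-\bar x''|^2\big).
\]
At $q=0$ we have $1/a\le\lambda_j^{-\beta/2}$ everywhere, and $1/a\le1$ unless $|x'-z_j|<\lambda_j/32$ and $|x''-\bar x''|<1/4$. So $1/a\le u^\delta$ at $q=0$ for small $\delta$.

The function $1/a$ is a subsolution of \eqref{fde} if $\partial_qa-\frac12a\Delta a+|\nabla a|^2\ge0$. With $\eta=16(n-2)\tilde q^3/q_*^2$, direct calculation gives
\[
\tilde q\big(\partial_qa-\tfrac12a\Delta a+|\nabla a|^2\big)\ge(2/b-1-\eta)a_1+(2-2/b-\eta)a_2 .
\]
For $q\le\bar q$ we have $\tilde q/q_*\le C\rho^{-8\eps}$ and $\eta\le C\rho^{2-20\eps}$, so the right side is non-negative for small $\rho$. Hence $u\ge1/a$ at $(\bar q,\bar x)$. At this point, uniformly as $\rho\to0$,
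\[
a_1=(1+o(1))\frac{\rho^2}{b\bar q}\ge\tfrac13\rho^{4\eps},\qquad a_2\le C\rho^{1/4-16\eps}=o(a_1).
\]
It follows that $k\ge b-o(1)$.
\end{proof}

\begin{proposition}\label{infinite}
For the payoff \eqref{discs} and every $\bar c\in[0,1)$,
\[
\frac1\theta\E\big[g(X_\tau)-g(X_{\tau^\theta})\big]\ge\theta^{1/4-\beta/2+o(1)}\qquad\text{as }\theta\downarrow0 .
\]
In particular $\bar g(\bar c)=+\infty$.
\end{proposition}

\begin{proof}
Let $U_\theta=\{|x'|\le2\sqrt\theta,\ |x''|\le1/2\}$. In Steps 1 and 2 we prove that
\begin{equation}\label{landing}
\Pro(X_\tau\in U_\theta)\ge\theta^{1/4+o(1)} .
\end{equation}

\textbf{Step 1: a Brownian event.} Fix $\eps$ and $L$ as in Lemma \ref{barriers}. Take $d\ge2$ so large that a linear Brownian motion started in $[-1,1]$ stays in $[-d,d]$ for time $I$ with probability at least $C^{-1}e^{-\eps I}$. Let
\[
\mathcal J=\{I\ge0:\ |(1+\eps)I-i^2|\le d+L\text{ for some }i\}.
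\]
Choose a large $I_0$ at distance at least $1$ from $\mathcal J$, and let $t_0=\tau_{q_1}$ with $q_1=e^{-2I_0}$. By Lemma \ref{change}, with positive probability
\[
\big|\log|X'_{t_0}|+(1+\eps)I_0\big|<1,\qquad |X''_{t_0}|<1/4 .
\]
We work conditionally on $\mathcal F_{t_0}$ on this event. In the clock $I=I_0+\int_{t_0}^t|X'_{t'}|^{-2}dt'$, the skew product representation gives $X'=e^{\Xi_I}(\cos\Theta_I,\sin\Theta_I)$. Here $\Xi$ and $\Theta$ are independent linear Brownian motions, independent of $X''$. Define $I_1$ by $\theta=e^{-(2-\eps)I_1}$, and let $t_1$ be the time at which the clock reads $I_1$. Consider the four conditionally independent events
\begin{gather*}
\{|\Xi_I+(1+\eps)I|\le d\text{ on }[I_0,I_1]\},\qquad \{\cos\Theta_I\le0\text{ on }\mathcal J\cap[I_0,I_1]\},\\
\{|X''|\le1/2\text{ on }[t_0,t_0+q_0]\},\qquad \{|X'-X'_{t_1}|\le\sqrt\theta\text{ on }[t_1,t_1+\theta]\}.
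\end{gather*}
By the Cameron--Martin formula, the first has probability at least $C^{-1}\exp(-(\frac12(1+\eps)^2+\eps)I_1)$. The set $\mathcal J\cap[I_0,I_1]$ consists of at most $C\sqrt{I_1}$ intervals of bounded length, each preceded by a gap of length at least $1$. By the Markov property on the circle, the second event has probability at least $e^{-C\sqrt{I_1}}$. The last two have probability bounded below independently of $\theta$.

\textbf{Step 2: the inventory on this event.} Suppose that all four events occur. Let $y(I)$ be the value of $-\log Q$ when the clock reads $I$. We claim that
\begin{equation}\label{corridor}
(2-\eps)I<y(I)<(2+\eps)I\qquad\text{on }[I_0,I_1].
\end{equation}
This holds at $I_0$, where $y=2I_0$. As long as it holds, Lemma \ref{barriers} applies to $(Q,X)$, provided $I_0$ is large. Indeed, $(1+\eps)(2-\eps/2)>2+\eps$ and $(1+\eps)(2-4\eps)<2-\eps$. Now $y'(I)=k$, so $y'\ge2-\eps/2$, with $y'\le2+\eps/2$ off $\mathcal J$ and $y'\le C_1$ on $\mathcal J$. Therefore
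\[
(2-\eps/2)I\le y(I)\le(2+\eps/2)I+C\sqrt I ,
\]
with $C$ independent of $I_0$. For large $I_0$ this prevents a first exit from \eqref{corridor}, and the claim follows.

Thus $0<Q_{t_1}<\theta$, so $t_1<\tau\le t_1+\theta$. Also $|X'_{t_1}|\le\sqrt\theta$ for small $\theta$. Hence $X_\tau\in U_\theta$, and
\[
\limsup_{\theta\downarrow0}\frac{\log\Pro(X_\tau\in U_\theta)}{\log\theta}\le\frac{\frac12(1+\eps)^2+\eps}{2-\eps}.
\]
Letting $\eps\downarrow0$ proves \eqref{landing}.

\textbf{Step 3: the difference quotient.} Since $\bar c<1\le c$, we have $\gamma_\theta<0$ and $\tau^\theta=\tau+\theta$. By the strong Markov property the quotient equals $\E F_\theta(X_\tau)$, where
\begin{equation}\label{F}
F_\theta(x):=\frac{g(x)-\E g(x+W_\theta)}\theta=-\frac1{2\theta}\int_0^\theta\E\,\Delta g(x+W_t)\,dt\ge0 .
\end{equation}
Let $i$ be the first index with $\lambda_i\le\sqrt\theta$, so that $\lambda_i=\theta^{1/2+o(1)}$. Keeping only $D_i$ and $t\in[\theta/2,\theta]$ in \eqref{F} gives $F_\theta\ge C^{-1}\lambda_i^{2-\beta}/\theta=\theta^{-\beta/2+o(1)}$ on $U_\theta$. Together with \eqref{landing}, this proves the proposition.
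\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofs}
We use the following classical facts about $\partial_q-\frac12\dv(a\nabla)$, where $a$ is smooth with bounded derivatives and $0<a_*\le a\le1$. Its fundamental solution $\Gamma(q,x;q',z)$, $q'<q$, is positive and has integral one in each of $x$ and $z$. It satisfies the Chapman--Kolmogorov equation, represents bounded solutions, and obeys
\begin{equation}\label{aronson}
\Gamma(q,x;q',z)\le C(q-q')^{-n/2}e^{-|x-z|^2/(C(q-q'))},\qquad C=C(n,a_*,T),
\end{equation}
see Aronson~\cite{Aro}. Bounded solutions satisfy interior H\"older estimates that depend on $a$ only through $a_*$. We also use the Schauder estimates, and the classical solvability of $\partial_qv=\dv(\psi(v)\nabla v)$ when $\psi$ is smooth and lies between positive constants and the initial datum is bounded with bounded derivatives of all orders. For these see \cite[Chapters III--V]{LSU}.

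\begin{proof}[Proof of Proposition \ref{basic}]
\textbf{Step 1: reduction to $\pi\ge1$.} The process $g(X)$ is a supermartingale. Replacing $\pi$ by $\pi\vee1$ does not increase the terminal time or the running cost, so $J(\pi\vee1)\ge J(\pi)$. Equality forces $\pi\ge1$ before $\tau^{\pi\vee1}$, in which case the two controls coincide. We may thus restrict attention to controls with $\pi\ge1$ before $\tau^\pi$. They satisfy $\tau^\pi\le q_0<T$.

Let $V(q,x)$, $0<q<T$, be the value of \eqref{problem} started from $(q,x)$. It is $K$-Lipschitz in $x$. The control $\pi=1$ and the supermartingale property give
\begin{equation}\label{Vbounds}
g(x)-K\sqrt{nq}\le V(q,x)\le g(x).
\end{equation}

\textbf{Step 2: regular payoffs.} For $v=u^2$, equation \eqref{fde} reads
\begin{equation}\label{divform}
\partial_qv=\tfrac12\dv(u^{-1}\nabla v).
\end{equation}
Truncate the coefficient $v^{-1/2}$ outside $[1,\|w\|_\infty]$ and solve with $v(0,\cdot)=w$. By the maximum principle the solution stays in this interval, so it solves \eqref{divform}. All its derivatives are bounded.

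Put $\tilde V(q,x)=g(x)-\int_0^q(u(q',x)-1)\,dq'$. By \eqref{fde},
\begin{equation}\label{hjb}
\partial_q\tilde V=1-u,\qquad \Delta\tilde V=1-u^2 .
\end{equation}
For admissible $\pi\ge1$, It\^o's formula then gives
\begin{equation}\label{verif}
J(\pi)=\tilde V(q_0,x_0)-\frac12\E\int_0^{\tau^\pi}\big(\pi_t-u(Q^\pi_t,X_t)\big)^2dt .
\end{equation}
So $\tilde V=V$, and the pathwise solution of $\dot Q=-u(Q,X)$ gives the unique optimal control. The drift of $u(Q,X)$ is $\frac12\Delta u-u\,\partial_qu=0$, so $(M_q)$ is a bounded martingale. Therefore
\[
\E\int_0^\tau c_t^2\,dt=\int_0^{q_0}\E M_q\,dq=q_0\,u(q_0,x_0).
\]
Since $f(c)\le c-c^2/2$, we obtain $V(q_0,x_0)\le g(x_0)+q_0-\frac12q_0u(q_0,x_0)$. The starting point is arbitrary, so \eqref{Vbounds} yields the bound on $u$ in (a). On $\{q\ge\eps/2\}$, equation \eqref{divform} is now uniformly parabolic with constants depending on $g$ only through $K$. The H\"older and Schauder estimates give the rest of (a).

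We also have $u(q,x)^2=\int\Gamma(q,x;0,z)w(z)\,dz$ with $a=1/u$. Jensen's inequality and the unit integrals of $\Gamma$ give the $L^s$ bound in (c), and \eqref{aronson} gives \eqref{trace}.

\textbf{Step 3: general payoffs.} The values $V^\delta$ for $g^\delta$ satisfy $|V^\delta-V|\le\|g^\delta-g\|_\infty\to0$. By (a), the functions $u^\delta=1-\partial_qV^\delta$ converge locally uniformly with all derivatives to $u:=1-\partial_qV$. Equation \eqref{fde} and the estimates in (a) and (c) pass to the limit. The identities \eqref{hjb} hold for $V$ in the sense of distributions. Hence $(\partial_q^2+\Delta)V$ is smooth, and so is $V$.

The equation $\dot Q=-u(Q,X)$ has a unique solution until it reaches zero, and the resulting control is progressively measurable and right-continuous. By \eqref{hjb}, the process $\nabla V(Q,X)$ has drift $-u\nabla u+u\nabla u=0$. It is bounded by $K$, so
\[
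\E\int_0^\tau(c_t^2-1)^2dt\le n\,\E\int_0^\tau|D_x^2V(Q_t,X_t)|^2dt\le nK^2 .
\]
Thus $c$ is admissible. Identity \eqref{verif} for $V$ follows by stopping when $Q^\pi=\eps$ and using \eqref{Vbounds} as $\eps\downarrow0$. Since $u(Q,X)$ is a local martingale and is bounded up to each $\tau_q$ with $q>0$, (b) follows.

\textbf{Step 4: stability.} In (d) we have $|V_j-V|(q,x)\le\E\sup_{t\le T}|g_j-g|(x+W_t)\to0$ locally uniformly. As in Step 3, $u_j\to u$ locally uniformly with derivatives. Fix a Brownian path and $q>0$. Gronwall's lemma gives $Q^j\to Q$ uniformly on $[0,\tau_{q/2}]$. As $Q$ is strictly decreasing there, $\tau_q^j\to\tau_q$, and hence $M^j_q\to M_q$. Finally $|\tau^j-\tau|\le|\tau^j_q-\tau_q|+q$, which settles the case $q=0$.
\end{proof}

For $0<q<q_0$ define
\[
N_q=\int_0^{\tau_q}\nabla\log u(Q_t,X_t)\cdot dW_t,\qquad A_q=\int_0^{\tau_q}|\nabla\log u(Q_t,X_t)|^2dt,\qquad R_q=\frac{M_q}{c_0}=e^{N_q-A_q/2}.
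\]
Each $A_q$ is bounded by Proposition \ref{basic}(a), so
\begin{equation}\label{expmart}
\E\big[R_q^\lambda e^{\lambda(1-\lambda)A_q/2}\big]=1\qquad\text{for all }\lambda\in\R .
\end{equation}

\begin{lemma}\label{change}
For $0<q<q_0$, the law of $X_{\tau_q}$ charges every non-empty open set. There is a constant $C_0$ such that, for $0<q<q_0/2$ and measurable $\varphi\ge0$,
\begin{equation}\label{lebesgue}
\E\big[\varphi(X_{\tau_q})R_q^{-1/2}e^{-3A_q/8}\big]\le C_0\|\varphi\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
The weight $R_q^{-1/2}e^{-3A_q/8}=e^{-N_q/2-A_q/8}$ is the density of an equivalent probability $\tilde\Pro$. Under $\tilde\Pro$ the process $X$ has drift $-\frac12\nabla\log u$ up to $\tau_q$. For smooth $\psi$, the drift of $\psi(Q,X)$ is then
\[
-u\,\partial_q\psi+\tfrac12\Delta\psi-\tfrac12\nabla\log u\cdot\nabla\psi=u\big(-\partial_q\psi+\tfrac12\dv(u^{-1}\nabla\psi)\big).
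\]
Apply this to $\psi(q',x)=\int\Gamma(q',x;q,z)\varphi(z)\,dz$, with $a=1/u$ and $\varphi\in C_c^\infty$. The drift vanishes, so under $\tilde\Pro$ the variable $X_{\tau_q}$ has the positive density $\Gamma(q_0,x_0;q,\cdot)$. For $q<q_0/2$,
\[
\Gamma(q_0,x_0;q,z)=\int\Gamma(q_0,x_0;q_0/2,y)\,\Gamma(q_0/2,y;q,z)\,dy\le\sup_y\Gamma(q_0,x_0;q_0/2,y)=:C_0 ,
\]
because the second factor has integral one in $y$. By \eqref{aronson}, $C_0<\infty$.
\end{proof}

\begin{lemma}\label{moments}
Let $r\ge1$ and $g\in\mathcal S_s$ with $s(r)\le s<\infty$. Then $(M_q)$ is bounded in $L^r$ if $r>1$, and is uniformly integrable if $r=1$.
\end{lemma}

\begin{proof}
Only $q<q_0/2$ matters. Take $\varphi=(u(q,\cdot)^2-1)^s$ in \eqref{lebesgue}. Using Proposition \ref{basic}(c) and $M_q^{2s(r)}\le2^s\big(1+(M_q^2-1)^s\big)$, we get
\begin{equation}\label{key}
\E\big[R_q^{2s(r)-1/2}e^{-3A_q/8}\big]\le C ,
\end{equation}
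with $C$ independent of $q$.

Suppose that $r>1$, and put $\vartheta=(1-\nu^2)/(4-\nu^2)\in(0,1)$. By \eqref{nu},
\[
3\vartheta=(1-\vartheta)(1-\nu^2),\qquad \vartheta\big(2s(r)-\tfrac12\big)+(1-\vartheta)\frac{1+\nu}2=r .
\]
Hence
\[
R_q^r=\Big(R_q^{2s(r)-1/2}e^{-3A_q/8}\Big)^{\vartheta}\Big(R_q^{(1+\nu)/2}e^{(1-\nu^2)A_q/8}\Big)^{1-\vartheta}.
\]
H\"older's inequality, \eqref{key} and \eqref{expmart} with $\lambda=(1+\nu)/2$ give $\E R_q^r\le C^\vartheta$.

Suppose that $r=1$. Fix $q$ and let $d\hat\Pro=R_q\,d\Pro$. As the index decreases from $q_0$ to $q$, the process $\hat N=N-A$ is a continuous $\hat\Pro$-martingale with quadratic variation $A$, and $\log R=\hat N+A/2$. Since $2s(1)-1/2=7/4$, \eqref{key} says that $\hat\E[e^{3\hat N_q/4}]\le C$. Let $\hat N^*$ be the maximum of $\hat N$ over $[q,q_0]$, and let $y>0$. Doob's inequality gives $\hat\Pro(\hat N^*\ge y)\le Ce^{-3y/4}$. Writing $\hat N$ as a time-changed Brownian motion and using the reflection principle gives $\hat\Pro(\hat N^*<y,\,A_q>y^4)\le1/y$. Therefore
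\[
\E\big[R_q;\ \log R_q>y+y^4/2\big]\le Ce^{-3y/4}+1/y
\]
uniformly in $q$, which is uniform integrability.
\end{proof}

\begin{lemma}\label{density}
Under Assumption \ref{ass}, for each $s\in[4,\infty)$ there is $C$ such that $\E|\varphi(X_{\tau_q})|\le C\|\varphi\|_s$ for all $0\le q<q_0/2$ and all measurable $\varphi$. If $\varphi\in L^s$, then $\varphi(X_{\tau_q})\to\varphi(X_\tau)$ in $L^1(\Pro)$ as $q\downarrow0$.
\end{lemma}

\begin{proof}
For $q>0$ we have $R_q\ge1/c_0$ and
\[
|\varphi(X_{\tau_q})|R_q^{1/4}=\Big(\varphi(X_{\tau_q})^4R_q^{-1/2}e^{-3A_q/8}\Big)^{1/4}\Big(R_q^{1/2}e^{A_q/8}\Big)^{3/4}.
\]
H\"older's inequality, \eqref{lebesgue} and \eqref{expmart} give $\E|\varphi(X_{\tau_q})|\le(c_0C_0)^{1/4}\|\varphi\|_4$. For $\varphi\in C_c$ this passes to $q=0$. So $X_\tau$ has a density in $L^{4/3}$, and the bound at $q=0$ holds for all $\varphi$. For $s>4$, apply it to $|\varphi|^{s/4}$ and use Jensen's inequality. The convergence is clear for $\varphi\in C_c$, and extends to $L^s$ by the uniform bound.
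\end{proof}

\begin{lemma}\label{exist}
Let $g\in\mathcal S_s$ with $4\le s<\infty$. The limits \eqref{limits} exist and are finite for $\bar c\ne c_0$, and are given by
\begin{align*}
\bar g(\bar c)&=-\tfrac12\E\,\Delta g(X_\tau), & \bar f(\bar c)&=-f(c_0-\bar c) &&\text{if }\bar c<c_0,\\
\bar g(\bar c)&=(\bar c-c_0)\,\E\frac{\Delta g(X_\tau)}{2M_0}, & \bar f(\bar c)&=(\bar c-c_0)\,\E\frac{f(M_0)}{M_0} &&\text{if }\bar c>c_0 .
\end{align*}
\end{lemma}

\begin{proof}
As $u$ is bounded on $\{q\ge q_0/2\}$, for small $\theta$ we have $\gamma_\theta<q_0/2<Q_\theta$ on every path. The ratio $\gamma_\theta/\theta$ is uniformly bounded and tends to $\bar c-c_0$ a.s. Since $\gamma_\theta$ is $\mathcal F_\theta$-measurable, $\tau_{\gamma_\theta^+}$ is a stopping time. By \eqref{tautheta} and the substitution $t=\tau_q$, the two quotients in \eqref{limits} are
\begin{gather*}
\E\big[\one_{\{\gamma_\theta<0\}}F_\theta(X_\tau)\big]+\frac1\theta\E\int_0^{\gamma_\theta^+}\frac{\Delta g(X_{\tau_q})}{2M_q}\,dq,\\
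-\E\big[\one_{\{\gamma_\theta<0\}}f(-\gamma_\theta/\theta)\big]+\frac1\theta\E\int_0^{\gamma_\theta^+}\frac{f(M_q)}{M_q}\,dq,
\end{gather*}
with $F_\theta$ as in \eqref{F}. In the first line we used Dynkin's formula on $[\tau_{\gamma_\theta^+},\tau]$. It holds for $g^\delta$ between these same times, and it passes to $g$ by Lemma \ref{density}, because $\Delta g^\delta\to\Delta g$ in $L^s$.

By \eqref{F}, $F_\theta\to-\frac12\Delta g$ in $L^s$. Lemma \ref{density} gives $F_\theta(X_\tau)\to-\frac12\Delta g(X_\tau)$ in $L^1$. The same lemma and $M_q\ge1$ give $\Delta g(X_{\tau_q})/M_q\to\Delta g(X_\tau)/M_0$ in $L^1$. Since $|f(M_q)|/M_q\le M_q$, Lemma \ref{moments} gives $f(M_q)/M_q\to f(M_0)/M_0$ in $L^1$. Finally $\one_{\{\gamma_\theta<0\}}\to\one_{\{\bar c<c_0\}}$ a.s., because $\bar c\ne c_0$. The formulas follow.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.} Sufficiency in (i) is Lemma \ref{moments} with $r=1$ and the observation after \eqref{ham}. Sufficiency in (ii) follows from the same lemma and Doob's $L^r$ inequality, since $\sup_tc_t=\sup_qM_q$.

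For necessity let $r\ge1$ and $1<s<s(r)$. Choose $h$ and $\sigma$ by Lemma \ref{walk}, and then $g$ by Proposition \ref{realize}. For fixed $j$ the events in \eqref{dominate} are disjoint. So for every non-decreasing $\varphi\ge0$,
\[
\E\,\varphi\big(e^{h/2}M_{\ell_j}\big)\ge\kappa\,\bE_1\varphi(G_j).
\]
If $r>1$, the choice $\varphi(y)=y^r$ gives $\E[\sup_tc_t^r]=\infty$. If $r=1$, the choices $\varphi(y)=y\one_{\{y>a\}}$, $a>0$, show that $(M_q)$ is not uniformly integrable. This proves (i), (ii) and the last assertion of the theorem.

The first part of (iii) is Lemma \ref{exist}. For the second, note that $\max(s,s(2))<4$, and choose $\beta\in(1/2,1)$ with $\beta\max(s,s(2))<2$. The payoff \eqref{discs} lies in $\mathcal S_s\cap\mathcal S_{s(2)}$. It satisfies the moment condition by (ii), and $\bar g(\bar c)=+\infty$ for $\bar c<1$ by Proposition \ref{infinite}. \qed

\section{Conclusions}\label{conclusions}
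For the Brownian tracking model \eqref{problem} under Assumption \ref{ass}, we have found the exact integrability of $\Delta g$ that guarantees an integrable adjoint, and the exact integrability that guarantees the moment assumption of \cite{CZ}. In dimension at least two we have done the same for finiteness of the limits $\bar g$ and $\bar f$ at test rates other than the optimal one. The examples satisfy the conditions on the data in \cite{CZ}, so the lower bounds apply to any general theorem that covers this model. The sufficiency results are proved only for this model.

In dimension one we do not know whether the exponent $4$ is sharp. We have not treated the test rate $\bar c=c_0$, at which the sign of $\gamma_\theta$ need not settle. It would also be of interest to find the thresholds for other trading costs, for payoffs that are not superharmonic, and for factors with jumps.

\end{document}
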